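\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calU{\mathcal{U}}
\def\bgamma{\bm{\gamma}}
\def\bmu{\bm{\mu}}
\def\bnu{\bm{\nu}}
\def\bone{\mathbf{1}}
\def\bzero{\mathbf{0}}
\def\bG{\mathbf{G}}
\def\bC{\mathbf{C}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\tU{\tilde{U}_1}

\title{An Averaging Proof of the Greedy Guarantees\\ for Structured-Sparse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse plans for unbalanced optimal transport (UOT) can be learned by growing their support one entry at a time. \citet{manupriya24} justified this approach for UOT regularized by the maximum mean discrepancy. They showed that the objective is a weakly submodular function of the support, and that gradient-based greedy algorithms approximately maximize it under a global or a column-wise sparsity budget. In this work, we give a short, self-contained proof of these results with the same constants. The hardest of them, the column-wise guarantee, follows by applying one telescoping sum twice. We also observe that the original constants vanish when there is no quadratic regularizer, and we obtain positive guarantees in that case.
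\end{abstract}

\section{Introduction}

Optimal transport compares two measures by finding a cheap plan that moves one onto the other. In applications such as word alignment and mixture-of-experts routing, the plan itself is the output, and it should have few non-zero entries. \citet{liu23} studied explicit sparsity budgets for balanced transport. \citet{manupriya24} studied them for unbalanced optimal transport (UOT), with the marginals penalized by the maximum mean discrepancy (MMD).

The main result of \citet{manupriya24} has three parts, stated as their Lemmas 3.1--3.3. First, the optimal value on a given support is weakly submodular, with a ratio $\alpha$ bounded below by a quotient of curvature parameters. Second, a stochastic orthogonal matching pursuit (OMP) attains a fraction $1-\exp(-\alpha)-\epsilon$ of the optimum under a global budget. Third, a randomized OMP attains a fraction $(1+1/\alpha)^{-2}$ under a column-wise budget.

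Most of the difficulty is in the third part, whose proof imports the analysis of residual random greedy by \citet{chen18}. That analysis uses a base exchange theorem, two inductions, two integral estimates, and a further argument to remove a lower-order error term. We show that none of these is needed.

\textbf{Contributions.} We prove all three parts from first principles, for the same algorithms.
\begin{itemize}
\item We give an averaging lemma for randomly growing sets, proved by a telescoping sum. We apply it once to a random ordering of the optimal support and once to the algorithm. Each application costs a factor $1+1/\alpha$, which gives the column-wise guarantee exactly.
\item We derive the other two parts in a few lines each from the same gradient inequality. These arguments are condensed forms of known ones.
\item We correct one assertion of the original statement. The curvature quotient is claimed there to be positive, but it is zero without quadratic regularization. We show that $\alpha$ is positive nonetheless, and we give explicit guarantees that cover this case.
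\end{itemize}
Section~\ref{sec:method} states the results, and Appendix~\ref{app:proofs} proves them in full.

\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$. The entries of an $m\times n$ plan are indexed by $V=[m]\times[n]$, and $P_j=[m]\times\{j\}$ is the $j$-th column. For $e\in V$, the matrix $\bone_e$ has a one at $e$ and zeros elsewhere. The all-ones vector is $\bone$. Matrices carry the Frobenius inner product and norm, and $t^+=\max(t,0)$.

\subsection{Optimal Transport}

Fix masses $\bmu\in\R^m_+$ and $\bnu\in\R^n_+$, a cost matrix $\bC\in\R^{m\times n}_+$, and parameters $\lambda_1>0$ and $\lambda_2\geq0$. Let $\bG_1$ and $\bG_2$ be the Gram matrices of a universal kernel on the source and target points. They are positive semidefinite with positive diagonals, and positive definite if the points are distinct. With $\|\mathbf{z}\|_{\bG}^2=\mathbf{z}^\top\bG\mathbf{z}$, the MMD-UOT objective is
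\[
\calU(\bgamma)=\langle\bC,\bgamma\rangle+\lambda_1\|\bgamma\bone-\bmu\|_{\bG_1}^2+\lambda_1\|\bgamma^\top\bone-\bnu\|_{\bG_2}^2+\tfrac{\lambda_2}{2}\|\bgamma\|^2 .
\]
The improvement over the zero plan is a concave quadratic: for a fixed matrix $\bb$,
\begin{equation}\label{eqn:f}
\begin{aligned}
f(\bgamma)&\coloneqq\calU(\bzero)-\calU(\bgamma)=\langle\bb,\bgamma\rangle-q(\bgamma),\\
q(\bgamma)&\coloneqq\lambda_1\|\bgamma\bone\|_{\bG_1}^2+\lambda_1\|\bgamma^\top\bone\|_{\bG_2}^2+\tfrac{\lambda_2}{2}\|\bgamma\|^2 .
\end{aligned}
\end{equation}

\subsection{Submodularity}

For a set function $F$ on $V$, write $F(A|S)=F(S\cup A)-F(S)$ and $F(e|S)=F(\{e\}|S)$. Following \citet{das18}, a monotone $F$ is $\alpha$-weakly submodular on a given range of sets $S,A$ if
\begin{equation}\label{eqn:weak}
\sum_{e\in A}F(e|S)\geq\alpha F(A|S)
\end{equation}
throughout that range.

\subsection{Restricted Strong Concavity and Restricted Smoothness}

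By (\ref{eqn:f}), we have the exact expansion
\begin{equation}\label{eqn:taylor}
f(\by)-f(\bx)=\langle\nabla f(\bx),\by-\bx\rangle-q(\by-\bx).
\end{equation}
The restricted strong concavity parameter $u_k$ is therefore the largest number with $q(\by-\bx)\geq\frac{u_k}{2}\|\by-\bx\|^2$ for all $\bx,\by\geq\bzero$ having at most $k$ non-zero entries each. The single-coordinate smoothness parameter is $\tU=2\max_e q(\bone_e)>0$. These are the best valid parameters, so our bounds imply those for any other valid choice. Clearly $\lambda_2\leq u_k\leq\tU$.

The plans $\bone_{(1,1)}+\bone_{(2,2)}$ and $\bone_{(1,2)}+\bone_{(2,1)}$ have equal marginals, so only the last term of $q$ is non-zero on their difference. Hence
\begin{equation}\label{eqn:u}
u_k=\lambda_2\qquad\text{whenever } m,n,k\geq2 .
\end{equation}

\section{Proposed Analysis}\label{sec:method}

For $S\subseteq V$, define
\[
F(S)\coloneqq\max\{f(\bgamma):\bgamma\geq\bzero,\ \mathrm{supp}(\bgamma)\subseteq S\},
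\]
and let $\bgamma_S$ be a maximizer.\footnote{A quadratic that is bounded above on a non-empty polyhedron attains its maximum there \citep{frank56}. The gradient $\nabla f(\bgamma_S)$ does not depend on the maximizer chosen: comparing two maximizers $\bx,\bx'$ with their midpoint gives $q(\bx-\bx')=0$, and hence $\nabla q(\bx-\bx')=\bzero$.} Sparsity-constrained UOT is the problem of maximizing $F$ over the allowed supports. Throughout, $K\in[mn]$ is the total budget. Thus $K=K_1$ for a global budget $K_1$, and $K=nK_2$ for a budget of $K_2\leq m$ entries per column. The next three lemmas are numbered as in \citet{manupriya24}.

\begin{lemma}\label{lemma:subm}
$F$ is monotone and non-negative. There is an $\alpha>0$ with $\alpha\geq u_{2K}/\tU$ such that (\ref{eqn:weak}) holds whenever $|S\cup A|\leq2K$. If $m,n\geq2$, the size restriction can be dropped.
\end{lemma}

Appendix~\ref{app:subm} contains the proof. The range $|S\cup A|\leq 2K$ covers the one treated in the original proof. The original statement also asserts that $u_{2K}/\tU>0$. This is true for $\lambda_2>0$, but by (\ref{eqn:u}) it is false for $\lambda_2=0$ and $m,n\geq2$. We therefore prove $\alpha>0$ directly.

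\subsection{General Sparse Transport Plans}

We first consider the uniform matroid constraint $|S|\leq K$. Algorithm~\ref{alg:stoch} evaluates the gradient on a random sample of the unused entries and adds the best sampled entry.

\begin{algorithm}[ht]
\caption{Stochastic OMP \citep{manupriya24}}\label{alg:stoch}
\begin{algorithmic}
\STATE Given $\epsilon\in(0,1)$, set $s=\lceil(mn/K)\log(1/\epsilon)\rceil$ and $S_0=\emptyset$.
\FOR{$i=1,\dots,K$}
\STATE \textbf{1.} Draw a uniformly random $s$-subset $R_i$ of $V\setminus S_{i-1}$ (all of it, if fewer than $s$ entries remain).
\STATE \textbf{2.} Choose $a_i\in R_i$ at which $\nabla f(\bgamma_{S_{i-1}})$ is largest, and set $S_i=S_{i-1}\cup\{a_i\}$.
\ENDFOR
\STATE \textbf{return} $S_K,\bgamma_{S_K}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:stoch}
If $S^*$ maximizes $F$ subject to $|S|\leq K$, then Algorithm~\ref{alg:stoch} satisfies
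\[
\E[F(S_K)]\geq\big(1-\exp(-u_{2K}/\tU)-\epsilon\big)F(S^*).
\]
\end{lemma}

We prove this in Appendix~\ref{app:stoch}.

\subsection{Column-wise Sparse Transport Plans}

We next consider the partition matroid constraint $|S\cap P_j|\leq K_2$ for all $j\in[n]$. Algorithm~\ref{alg:col} finds the completion of the current support with the largest total thresholded gradient, and adds a random entry of that completion. Ties may be broken by any rule.

\begin{algorithm}[ht]
\caption{OMP with a column-wise budget \citep{manupriya24}}\label{alg:col}
\begin{algorithmic}
\STATE Set $K=nK_2$ and $S_0=\emptyset$.
\FOR{$i=1,\dots,K$}
\STATE \textbf{1.} Compute $\bg=\nabla f(\bgamma_{S_{i-1}})$.
\STATE \textbf{2.} Form $M_i$ by taking, for each $j$, the $K_2-|S_{i-1}\cap P_j|$ entries $e\in P_j\setminus S_{i-1}$ with the largest $\bg_e^+$.
\STATE \textbf{3.} Draw $a_i$ uniformly from $M_i$, and set $S_i=S_{i-1}\cup\{a_i\}$.
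\ENDFOR
\STATE \textbf{return} $S_K,\bgamma_{S_K}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:col}
If $S^*$ maximizes $F$ subject to the column-wise budget, then Algorithm~\ref{alg:col} satisfies
\[
\E[F(S_K)]\geq\big(1+\tU/u_{2K}\big)^{-2}F(S^*),
\]
where the factor is read as zero if $u_{2K}=0$.
\end{lemma}

The proof, in Appendix~\ref{app:col}, lists $S^*$ in random order. On average, the prefixes of the list are within a factor $1+1/\alpha$ of $S^*$ in value. For the same reason, the iterates of the algorithm are on average within a factor $1+1/\alpha$ of the suffixes. Prefixes and suffixes have the same distribution, so the two bounds combine.

\subsection{Guarantees Without Quadratic Regularization}

The proofs of Lemmas~\ref{lemma:stoch} and~\ref{lemma:col} work with a positive $\alpha\geq u_{2K}/\tU$, but they give no explicit positive value for it when $\lambda_2=0$. The following supplement, which is not needed for the three lemmas, fills this gap. It measures curvature on non-negative plans instead of on their differences.

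\begin{proposition}\label{prop:unreg}
Let $\kappa$ be the largest number with $q(\by)\geq\kappa\frac{\tU}{2}\|\by\|^2$ for all $\by\geq\bzero$, and let $\tau=\kappa/(1+\kappa)$. In expectation, Algorithms~\ref{alg:stoch} and~\ref{alg:col} attain at least the fractions $\tau(1-\exp(-1)-\epsilon)$ and $\tau^2/4$ of their respective optima. Moreover,
\[
\kappa\geq\frac{2\lambda_1\big(\lambda_{\min}(\bG_1)+\lambda_{\min}(\bG_2)\big)+\lambda_2}{\tU},
\]
and $\kappa=1$ if each Gram matrix has non-negative entries and a constant diagonal.
\end{proposition}

For example, with a Gaussian or an inverse multiquadric kernel, Algorithm~\ref{alg:col} is a $1/16$-approximation for all $\lambda_1>0$ and $\lambda_2\geq0$. The proof is in Appendix~\ref{app:unreg}.

\section{Related Works}

Weak submodularity is due to \citet{das18}. \citet{elenberg18} derived it from restricted strong concavity, and \citet{gurumoorthy19} extended their argument to non-negative variables. Our Lemma~\ref{lemma:score} is that argument in compact form, with an added observation on positivity. Our proof of Lemma~\ref{lemma:stoch} follows the stochastic greedy analysis of \citet{mirzasoleiman15}, which \citet{khanna17} extended to weakly submodular functions.

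Algorithm~\ref{alg:col} is a gradient version of residual random greedy \citep{buchbinder14}, and the closest work to ours is its analysis by \citet{chen18}. They compare the iterates with a shrinking random subset of the optimum. They derive a one-step inequality for this subset, building on \citet{elenberg17}, and another for the iterates. They then solve the two recurrences in turn (Lemma 2.3 and Theorem 2.6 of their arXiv version) and remove the resulting $O(1/K)$ loss in an appendix. The comparison and both one-step inequalities are theirs. Our observation is that the two inequalities have the same form, and that summing them makes it unnecessary to solve either recurrence. We avoid the exchange theorem by visiting the columns in random order, a viewpoint familiar from greedy algorithms on partition matroids \citep{buchbinder19}.

\citet{thiery22} gave a short analysis of residual random greedy with ratio $\alpha/(\alpha+\beta)$, where an upper submodularity ratio $\beta$ controls the effect of deleting elements. This constant is better when $\beta\leq1/\alpha$, but their proof needs a separate bound on $\beta$ and uses base exchange. Our argument needs neither. More recently, \citet{fu26} improved on $(1+1/\alpha)^{-2}$ with a different algorithm based on Poisson exchanges. \citet{feldman26} and \citet{zhang26} showed that deterministic greedy has no rank-independent guarantee for general weakly submodular functions, even on partition matroids.

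\section{Conclusion}

We derived the guarantees for structured-sparse UOT from one gradient inequality and, in the column-wise case, one telescoping sum. The proof explains the square in $(1+1/\alpha)^{-2}$ as the same loss incurred twice. It also gives explicit guarantees without quadratic regularization. We have not tried to optimize these last constants, and finding their best values is a natural next question.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of the Results in Section~\ref{sec:method}}\label{app:proofs}

\subsection{A useful property of $F$}

By definition, $F$ is monotone and $F(\emptyset)=0$, so $F$ is non-negative. For $S\subseteq V$ and $\bg=\nabla f(\bgamma_S)$, define the \emph{scores}
\begin{equation}\label{eqn:w}
w_S(e)\coloneqq\max_{t\geq0}\Big(\bg_et-\frac{\tU}{2}t^2\Big)=\frac{(\bg_e^+)^2}{2\tU},
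\qquad w_S(T)\coloneqq\sum_{e\in T}w_S(e).
\end{equation}
The score is a non-decreasing function of $\bg_e^+$, so both algorithms prefer entries of higher score. Neither increasing an entry in $S$ nor rescaling can improve $\bgamma_S$. Therefore
\begin{equation}\label{eqn:kkt}
\bg_e\leq0\ \text{ and }\ w_S(e)=0\ \text{ for } e\in S,\qquad\langle\bg,\bgamma_S\rangle=0 .
\end{equation}

\begin{lemma}\label{lemma:score}
We have $F(e|S)\geq w_S(e)$ for all $S$ and $e$. Moreover, there is an $\alpha\in(0,1]$ with $\alpha\geq u_{2K}/\tU$ such that
\begin{equation}\label{eqn:key}
w_S(T)\geq\alpha\big(F(T)-F(S)\big)\qquad\text{whenever }|S|,|T|\leq2K .
\end{equation}
\end{lemma}

\begin{proof}
For $t\geq0$, the plan $\bgamma_S+t\bone_e$ is feasible for $S\cup\{e\}$. By (\ref{eqn:taylor}), it improves on $\bgamma_S$ by at least $\bg_et-\tU t^2/2$. This proves the first claim.

Let $\by=\bgamma_T$ and $r=u_{2K}/\tU$. By (\ref{eqn:taylor}) and (\ref{eqn:kkt}),
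\begin{equation}\label{eqn:concave}
F(T)-F(S)\leq\langle\bg,\by\rangle-\frac{u_{2K}}{2}\|\by-\bgamma_S\|^2
\leq\sum_{e\in T\setminus S}\Big(\bg_e\by_e-\frac{u_{2K}}{2}\by_e^2\Big).
\end{equation}
Taking $t=r\by_e$ in (\ref{eqn:w}) shows that $r$ times the $e$-th summand is at most $w_S(e)$. So if $r>0$, we may take $\alpha=r$. If $r=0$, then (\ref{eqn:concave}) still shows that $F(T)>F(S)$ forces $\bg_e>0$ for some $e\in T$, and hence $w_S(T)>0$. There are finitely many pairs $(S,T)$, so any sufficiently small $\alpha>0$ works.
\end{proof}

We use this $\alpha$ below. Both guarantees increase with $\alpha$, so it suffices to prove them with $\alpha$ in place of $u_{2K}/\tU$. By monotonicity, we may assume that $S^*$ uses its whole budget, so that $|S^*|=K$.

\subsection{Proof of Lemma~\ref{lemma:subm}}\label{app:subm}

\begin{proof}
Lemma~\ref{lemma:score} and (\ref{eqn:kkt}) give
\[
\sum_{e\in A}F(e|S)\geq w_S(A)=w_S(S\cup A)\geq\alpha F(A|S).
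\]
If $m,n\geq2$, then $u_{2K}$ does not depend on $K$ by (\ref{eqn:u}), so we may take $K=mn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:stoch}}\label{app:stoch}

\begin{proof}
Condition on $S=S_{i-1}$. Order $V$ uniformly at random, and let $R_i$ consist of the first $s$ entries outside $S$. Let $o$ be the first entry of $S^*$ in this order. It is uniform on $S^*$ and independent of its position. The position exceeds $s$ with probability at most $(1-K/(mn))^s\leq\epsilon$. Otherwise $o\in R_i\cup S$, and so $w_S(a_i)\geq w_S(o)$. By Lemma~\ref{lemma:score},
\begin{equation}\label{eqn:step}
\E[F(a_i|S)]\geq\frac{1-\epsilon}{K}\,w_S(S^*)\geq\frac{\alpha(1-\epsilon)}{K}\big(F(S^*)-F(S)\big).
\end{equation}
Thus each iteration multiplies the expected gap to $F(S^*)$ by at most $1-\alpha(1-\epsilon)/K$. The final expected gap is at most $\exp(-\alpha+\alpha\epsilon)F(S^*)\leq(\exp(-\alpha)+\epsilon)F(S^*)$, since $\exp$ is $1$-Lipschitz on $(-\infty,0]$.
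\end{proof}

\subsection{Proof of Lemma~\ref{lemma:col}}\label{app:col}

We start with the averaging lemma.

\begin{lemma}\label{lemma:avg}
Let $A_0=\emptyset$, and for $i\in[K]$ let $A_i,B_i,T_i$ be random subsets of $V$ with $|B_i|=K-i+1$ and $|T_i|\leq K$. Suppose that $A_i=A_{i-1}\cup\{a_i\}$, where $a_i$ is uniform on $B_i$ given $(A_{i-1},B_i)$, and that $w_{A_{i-1}}(T_i)\leq w_{A_{i-1}}(B_i)$. Then
\[
\sum_{i=1}^K\E[F(T_i)]\leq\Big(1+\frac1\alpha\Big)\sum_{i=1}^K\E[F(A_i)].
\]
\end{lemma}

\begin{proof}
Put $v_i=\E[F(A_i)]$, so that $v_0=0$. By Lemma~\ref{lemma:score},
\begin{equation}\label{eqn:avg}
\alpha\big(\E[F(T_i)]-v_{i-1}\big)\leq\E[w_{A_{i-1}}(T_i)]\leq\E[w_{A_{i-1}}(B_i)]\leq(K-i+1)(v_i-v_{i-1}).
\end{equation}
Sum over $i$. The right side telescopes to $v_1+\dots+v_K$, and on the left we use $v_{i-1}\leq v_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:col}]
Let $o_1,\dots,o_K$ be a uniformly random ordering of $S^*$, with prefixes $O_i=\{o_1,\dots,o_i\}$ and suffixes $Q_i=\{o_i,\dots,o_K\}$.

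\emph{The optimum and the prefixes.} Given $O_{i-1}$, the entry $o_i$ is uniform on $Q_i$. Also $w_{O_{i-1}}(S^*)=w_{O_{i-1}}(Q_i)$ by (\ref{eqn:kkt}). So Lemma~\ref{lemma:avg} applies to $(A_i,B_i,T_i)=(O_i,Q_i,S^*)$.

\emph{The suffixes and the algorithm.} In iteration $i$, compute $M_i$, reveal $o_i$, and draw $a_i$ uniformly among the entries of $M_i$ in the column of $o_i$. Since $a_l$ and $o_l$ share a column for every $l<i$,
\[
|M_i\cap P_j|=K_2-|S_{i-1}\cap P_j|=|Q_i\cap P_j|\qquad\text{for all } j.
\]
Given the past, column $j$ is thus chosen with probability $|M_i\cap P_j|/|M_i|$. Hence $a_i$ is uniform on $M_i$, and this process is a run of Algorithm~\ref{alg:col}. In each column, $M_i$ has as many entries as $Q_i$, and they are the highest-scoring entries outside $S_{i-1}$. Scores are non-negative and vanish on $S_{i-1}$, so $w_{S_{i-1}}(Q_i)\leq w_{S_{i-1}}(M_i)$. So Lemma~\ref{lemma:avg} also applies to $(A_i,B_i,T_i)=(S_i,M_i,Q_i)$.

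Since $O_i$ and $Q_{K-i+1}$ have the same distribution, the two applications give
\[
KF(S^*)\leq\Big(1+\frac1\alpha\Big)\sum_{i=1}^K\E[F(O_i)]
=\Big(1+\frac1\alpha\Big)\sum_{i=1}^K\E[F(Q_i)]
\leq\Big(1+\frac1\alpha\Big)^2\sum_{i=1}^K\E[F(S_i)].
\]
The last sum is at most $K\,\E[F(S_K)]$ by monotonicity.
\end{proof}

\begin{remark}
Lemma~\ref{lemma:col} concerns the column-wise budget, but the proof extends to any matroid of rank $K$. In that setting, $M_i$ is a base of the contraction by $S_{i-1}$ that maximizes $\sum_{e\in M_i}\bg_e^+$. For any two bases $B,B'$ of a matroid, there is a bijection $\pi:B\to B'$ such that every $(B'\setminus\{\pi(e)\})\cup\{e\}$ is a base \citep{brualdi69}. Start from $Q_1=S^*$. Before drawing $a_i$, fix such a bijection $\pi:M_i\to Q_i$ in the contraction, and then set $o_i=\pi(a_i)$ and $Q_{i+1}=Q_i\setminus\{o_i\}$. Then $o_i$ is uniform on $Q_i$, and $Q_{i+1}$ is a base of the contraction by $S_i$. An exchange bijection $\pi':Q_i\to M_i$ satisfies $\bg_e^+\leq\bg_{\pi'(e)}^+$ by the maximality of $M_i$, so $w_{S_{i-1}}(Q_i)\leq w_{S_{i-1}}(M_i)$. The rest of the proof is unchanged.
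\end{remark}

\subsection{Proof of Proposition~\ref{prop:unreg}}\label{app:unreg}

\begin{proof}
For $\by\geq\bzero$, both $\|\by\bone\|^2$ and $\|\by^\top\bone\|^2$ are at least $\|\by\|^2$, which gives the lower bound on $\kappa$. If the Gram matrices have non-negative entries and constant diagonals, then dropping the cross terms gives $q(\by)\geq\sum_eq(\bone_e)\by_e^2=\frac{\tU}{2}\|\by\|^2$, with equality at $\by=\bone_e$. Thus $\kappa=1$ in that case.

For the guarantees, we may assume $\kappa>0$. Let $\by=\bgamma_T$ and $\bg=\nabla f(\bgamma_S)$. Applying (\ref{eqn:kkt}) to $T$ gives $\langle\bb,\by\rangle=2q(\by)$. Hence $F(T)=q(\by)$ and $f(\tau\by)=(2\tau-\tau^2)F(T)$. Take $t=\tau\by_e$ in (\ref{eqn:w}), and use concavity together with $\langle\bg,\bgamma_S\rangle=0$:
\[
w_S(T)\geq\langle\bg,\tau\by\rangle-\frac{\tU}{2}\tau^2\|\by\|^2
\geq f(\tau\by)-F(S)-\frac{\tau^2}{\kappa}F(T)=\tau F(T)-F(S).
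\]
We use this inequality in place of (\ref{eqn:key}). For Algorithm~\ref{alg:stoch}, the first inequality in (\ref{eqn:step}) then shows that $\delta_i=\tau F(S^*)-\E[F(S_i)]$ satisfies $\delta_i\leq(1-(1-\epsilon)/K)\delta_{i-1}$. Hence $\delta_K\leq(\exp(-1)+\epsilon)\tau F(S^*)$. For Algorithm~\ref{alg:col}, the left side of (\ref{eqn:avg}) becomes $\tau\E[F(T_i)]-v_{i-1}$. So Lemma~\ref{lemma:avg} holds with the factor $2/\tau$, and its two applications give the fraction $\tau^2/4$.
\end{proof}

\end{document}
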